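\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\varepsilon}

\title{Polytopal digraphs without the shelling property:\\
a sharp extension theorem and the simplicial case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bfseries Abstract:}
An orientation of the skeleton of a polytope is an $X$-type graph if it is an acyclic unique sink orientation (USO) that has the Holt-Klee property but lacks the shelling property. Avis, Miyata and Moriyama showed that an $X$-type graph on a $4$-polytope with a simple sink generates an infinite family of such graphs. They asked whether the conditions on the dimension and the sink can be dropped. We drop both, and show that the starting graph need not even be of $X$-type. Take any acyclic Holt-Klee USO of a $d_0$-polytope with $n_0$ vertices, and let $d\ge\max(4,d_0)$. By adding vertices, it can be extended to an $X$-type graph on a $d$-polytope with $n$ vertices for every $n>n_0+d-d_0$. For $n=n_0+d-d_0$ this is possible exactly when the starting graph is of $X$-type. We also prove that a simplicial polytope of dimension at least $4$ has an $X$-type graph if and only if it is not stacked, and that on the stacked ones every acyclic Holt-Klee USO is an LP digraph. Finally, on simplicial neighborly polytopes of fixed dimension $d\ge4$ with $n$ vertices, only a fraction $O(n^{-2})$ of the acyclic Holt-Klee USOs have the shelling property. This order is attained for odd $d$, while for even $d$ the fraction is exponentially small.
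\end{quote}

\begin{quote}
{\bfseries Keywords: polytopal digraphs, Holt-Klee property, shellability, stacked polytopes}
\end{quote}

\section{Introduction}

A \emph{polytopal digraph} $G(P)$ consists of a convex polytope $P$ and an orientation of its skeleton. We refer to \cite{Z} for general facts on polytopes. The following properties of $G(P)$ arise in the study of the simplex method.
\begin{itemize}
\item \emph{Acyclicity}: no cycle of $G(P)$ is directed.
\item \emph{Unique sink orientation (USO)}: every non-empty face, including $P$, has exactly one source and exactly one sink.
\item \emph{Holt-Klee property} \cite{HK}: $G(P)$ is a USO, and every $k$-face contains $k$ internally disjoint directed paths from its source to its sink.
\item \emph{Shelling property} \cite{AM}: some topological sort of $G(P)$, read as an ordering of the facets of a polar polytope $P^*$, is a shelling of $P^*$.
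\item \emph{LP digraph}: the orientation is induced by a linear function on a polytope combinatorially equivalent to $P$.
\end{itemize}

\begin{defn}
$G(P)$ is \emph{admissible} if it has the first three properties. Following \cite{AMM}, an admissible digraph without the shelling property is an \emph{$X$-type graph}.
\end{defn}

LP digraphs are admissible and have the shelling property \cite{HK,AM}. Mihalisin and Klee \cite{MK} proved that every admissible digraph on a $3$-polytope is an LP digraph. There are no $X$-type graphs in dimension at most $3$, and none on simple polytopes \cite{AM}. Examples in dimension $4$ were given by Develin \cite{D}, who characterized the LP digraphs on crosspolytopes, and by Avis and Moriyama \cite{AM}. Classes of polytopes on which the shelling property characterizes LP digraphs were studied later in \cite{AoMM}. The most general construction of $X$-type graphs that we know of is due to Avis, Miyata and Moriyama.

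\begin{thm}[{\cite[Theorem 4]{AMM}}]\label{thm:old}
Suppose that a $4$-polytope with $n_0$ vertices has an $X$-type graph whose sink is a simple vertex. Then for all $d\ge4$ and $n\ge n_0+d-4$, truncations and pyramids turn it into an $X$-type graph on a $d$-polytope with $n$ vertices.
\end{thm}

The conditions on the dimension and the sink come from the truncation step, and the concluding remarks of \cite{AMM} ask for their removal. We replace truncation by an operation that needs neither condition. Unlike truncation, it keeps the whole starting digraph, in the following sense.

\begin{defn}\label{def:ext}
$G(P)$ is an \emph{extension} of $G(P_0)$ if, after an affine embedding of $P_0$, all vertices of $P_0$ are vertices of $P$ and the subdigraph of $G(P)$ that they induce is $G(P_0)$.
\end{defn}

Each new vertex raises the dimension by at most one. So a $d$-dimensional extension of a $d_0$-polytope with $n_0$ vertices has at least $n_0+d-d_0$ vertices. Our main theorem therefore determines all pairs $(d,n)$ for which an admissible digraph has an $X$-type extension.

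\begin{thm}\label{thm:main}
Let $G(P_0)$ be an admissible digraph on a polytope of dimension $d_0\ge1$ with $n_0$ vertices, and let $d\ge\max(4,d_0)$.
\begin{enumerate}
\item[(i)] For every $n>n_0+d-d_0$, it has an $X$-type extension $G(P)$ on a $d$-polytope with $n$ vertices. If $d>d_0$, we can require that $P_0$ be a face of $P$. Alternatively, if $P_0$ is simplicial, we can require that $P$ be simplicial.
\item[(ii)] It has an $X$-type extension on a $d$-polytope with $n_0+d-d_0$ vertices if and only if it is itself an $X$-type graph.
\end{enumerate}
\end{thm}

In particular, every $X$-type graph has $X$-type extensions for all $d\ge d_0$ and $n\ge n_0+d-d_0$. Moreover, in dimension at least $4$, one added vertex turns any LP digraph into an $X$-type graph.

Next we ask which polytopes have an $X$-type graph without any vertices being added, and answer this for simplicial polytopes. A polytope is \emph{stacked} if, up to combinatorial equivalence, it arises from a simplex by zero or more steps that each add a vertex beyond one facet and beneath all the others.

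\begin{thm}\label{thm:simp}
For a simplicial $d$-polytope $P$ with $d\ge4$, the following are equivalent:
\begin{enumerate}
\item[(a)] $P$ is stacked;
\item[(b)] every admissible digraph on $P$ is an LP digraph;
\item[(c)] $P$ has no $X$-type graph.
\end{enumerate}
\end{thm}

This identifies the simplicial polytopes to which the Mihalisin-Klee characterization extends. Combined with the lower bound theorem and its equality case (see \cite{K}), it also gives a numerical test: a simplicial $d$-polytope with $d\ge4$ and $n$ vertices has an $X$-type graph if and only if it has more than $dn-\binom{d+1}{2}$ edges.

Lastly, we measure how restrictive the shelling property is. Let $\rho(P)$ be the fraction of the admissible digraphs on $P$ that have it. For crosspolytopes this fraction tends to $1$ as the dimension grows \cite{D,AMM}. Neighborly polytopes behave in the opposite way.

\begin{thm}\label{thm:count}
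Fix $d\ge4$, and let $P$ be a simplicial neighborly $d$-polytope with $n$ vertices. Then $\rho(P)=O(n^{-2})$. If $d$ is even, then $\rho(P)\le e^{-\Omega(n)}$. If $d$ is odd, then for every $n>d$ there is such a $P$ with $\rho(P)\ge \frac1{n(n-1)}$. The implied constants depend only on $d$.
\end{thm}

Theorems \ref{thm:main}, \ref{thm:simp} and \ref{thm:count} are proved in Sections 4, 5 and 6 respectively. All three use the test of Section 3.

\section{Preliminaries}

As in \cite{AMM}, shellings are understood in the sense of \cite[Definition 8.1]{Z}. Both orderings of the ends of a segment are shellings. In higher dimension, an ordering $F_1,\dots,F_m$ of the facets is a \emph{shelling} if, for each $j>1$, the set $F_j\cap(F_1\cup\dots\cup F_{j-1})$ is the union of a non-empty initial segment of a shelling of $F_j$. Every polytope has a shelling. We use three further known facts.
\begin{enumerate}
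\item[(S1)] The reverse of a shelling of a polytope is a shelling \cite[Lemma 8.10]{Z}.
\item[(S2)] The union of a non-empty proper initial segment of a shelling of a polytope is a topological ball \cite[Section 4.7]{OM}.
\item[(S3)] If an acyclic USO $G(P)$ has the shelling property, then all of its topological sorts give shellings of $P^*$ \cite[Theorem 7]{AMM}.
\end{enumerate}

\noindent\textbf{Notation:}
$V(P)$ is the vertex set of $P$. For $A\subseteq V(P)$, let $K_P[A]$ be the complex of those proper faces of $P$ whose vertices all lie in $A$. Homology is reduced and has coefficients in $\mathbb Z_2$. An ordering of $V(P)$ \emph{induces} the digraph in which every edge points to its later end. This digraph is a USO exactly when, within each face, every vertex but the first has an earlier neighbor and every vertex but the last has a later neighbor.

\section{Recognizing $X$-type graphs}

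We detect failure of the shelling property through the homology of initial segments of a vertex ordering. This viewpoint is standard in polyhedral Morse theory; see \cite{Ku}, and \cite{E} for its use with stacked spheres.

\begin{lem}\label{lem:hom}
Let $G(P)$ be an acyclic USO with the shelling property, and let $v_1,\dots,v_n$ be a topological sort. If $A=\{v_1,\dots,v_k\}$ with $1\le k<n$, then all homology groups of $K_P[A]$ vanish.
\end{lem}

\begin{proof}
By (S1)--(S3), the facets of $P^*$ corresponding to $v_{k+1},\dots,v_n$ form a ball $B$. The boundaries of $P$ and $P^*$ have the same barycentric subdivision, a simplicial sphere whose vertices are the non-empty proper faces of $P$. The faces with all vertices in $A$ induce the subdivision of $K_P[A]$. The remaining faces are those containing some $v_i$ with $i>k$, and they induce the subdivision of $B$. The complement of an induced subcomplex deformation retracts onto the subcomplex induced by the other vertices. Hence $K_P[A]$ is homotopy equivalent to the complement of a ball in a sphere, and Alexander duality gives the claim.
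\end{proof}

For simplicial polytopes there is also an easy sufficient condition for admissibility.

\begin{lem}\label{lem:adj}
Let $G(P)$ be an acyclic digraph on a simplicial $d$-polytope, $d\ge3$. If it has a unique source $s$ and a unique sink $t$, and these are adjacent, then it is admissible.
\end{lem}

\begin{proof}
Every proper face is a simplex carrying a transitive tournament, which is admissible. The edge $st$ lies in two distinct facets, each with $d-2$ further vertices. Thus $s$ and $t$ have at least $d-1$ common neighbors $u$. The paths $s\to u\to t$ and the edge $s\to t$ give $d$ internally disjoint paths.
\end{proof}

For example, take triangles $a_1a_2a_3$ and $b_1b_2b_3$, centered at the origin, in complementary planes of $\R^4$. Their convex hull is simplicial and has a complete skeleton. The ordering $a_1,a_2,a_3,b_1,b_2,b_3$ induces an admissible digraph by Lemma \ref{lem:adj}. Its first three vertices span a cycle but no triangular face, so it is an $X$-type graph by Lemma \ref{lem:hom}. In the next section we create such a cycle in an arbitrary admissible digraph.

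\section{Construction of $X$-type extensions}

We use two operations. The pyramid raises the dimension, and stellar subdivision adds a vertex in the same dimension. It is important that the new vertex may be placed in the middle of the ordering.

\subsection{Pyramid operation}

Write $\widehat Q$ for a pyramid over $Q$. For a face $H$ of $Q$, write $\widehat H$ for the convex hull of $H$ and the apex. The next two lemmas extend \cite[Theorem 17]{AMM}, in which the apex is the new sink.

\begin{lem}\label{lem:pyr}
Let $G(Q)$ be admissible. If the apex $a$ is inserted anywhere into a topological sort of $G(Q)$, the induced digraph on $\widehat Q$ is admissible.
\end{lem}

\begin{proof}
It suffices to check $\widehat H$ for a non-empty $k$-face $H$ of $Q$. Let $s$ and $t$ be the source and sink of $H$. Every vertex of $H$ other than $s$ has an earlier neighbor in $H$, and the later of $a,s$ is adjacent to the earlier. So $\widehat H$ has a unique source, and by symmetry a unique sink.

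If $a$ lies between $s$ and $t$, add $s\to a\to t$ to the $k$ paths in $H$. If $a$ comes after $t$, use the edge $s\to a$ and the paths $s\to u\to a$ for $k$ neighbors $u$ of $s$ in $H$. The case in which $a$ precedes $s$ is symmetric.
\end{proof}

\begin{lem}\label{lem:pyrshell}
Let $\dim Q\ge1$. An ordering of $V(\widehat Q)$ gives a shelling of $(\widehat Q)^*$ if and only if its restriction to $V(Q)$ gives a shelling of $Q^*$.
\end{lem}

\begin{proof}
Put $R=Q^*$. Then $(\widehat Q)^*$ is a pyramid $\widehat R$, and its base $R$ corresponds to the apex of $\widehat Q$. Let $b$ be the apex of $\widehat R$, and let $F_1,\dots,F_m$ be an ordering of the facets of $R$. We must show that $\widehat F_1,\dots,\widehat F_m$, with $R$ inserted at any given position, is a shelling if and only if $F_1,\dots,F_m$ is one. We use induction on $\dim R$. For a segment and a triangle, all orderings are shellings.

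Let $\dim R\ge2$. For $j\ge2$ put $U_j=F_j\cap(F_1\cup\dots\cup F_{j-1})$. The intersection $W_j$ of $\widehat F_j$ with the earlier facets is the cone over $U_j$ with apex $b$, together with $F_j$ if $R$ comes earlier. Here the cone over the empty set is $\{b\}$.

Suppose that $F_1,\dots,F_m$ is a shelling. Then $U_j=H_1\cup\dots\cup H_r$ for a shelling $H_1,\dots,H_l$ of $F_j$ and some $r\ge1$. By induction
\[
\widehat H_1,\dots,\widehat H_r,\ F_j,\ \widehat H_{r+1},\dots,\widehat H_l
\]
is a shelling of $\widehat F_j$, and $W_j$ is the union of its first $r$ or $r+1$ members. If $\widehat F_1$ is not first, it meets its predecessor in $F_1$, which by induction begins a shelling of $\widehat F_1$. If $R$ is not first, it meets its predecessors in some $F_1\cup\dots\cup F_j$. So we have a shelling of $\widehat R$.

Conversely, suppose that $W_j$ is the union of an initial segment of a shelling of $\widehat F_j$. The faces in $W_j$ that contain $b$ are exactly the cones over the faces in $U_j$, the empty face included. Hence the segment has at least one member containing $b$, and the bases of these members have union $U_j$. By induction these bases form an initial segment of a shelling of $F_j$.
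\end{proof}

\subsection{Stellar subdivision operation}

The following operation on polytopes is classical \cite{ES}.

\begin{defn}
Let $F$ be a proper face of $Q$ with $\dim F\ge2$. Let $w$ be a point beyond the facets that contain $F$ and beneath all other facets. The \emph{stellar subdivision} of $Q$ at $F$ is $\operatorname{st}(Q,F)=\conv(Q\cup\{w\})$.
\end{defn}

One may take $w=x+\eps(x-o)$, where $x$ is in the relative interior of $F$, $o$ is in the interior of $Q$, and $\eps>0$ is small. By the beneath-beyond theorem \cite[Theorem 5.2.1]{G}, the proper faces of $\operatorname{st}(Q,F)$ are
\begin{itemize}
\item the faces $H$ of $Q$ that do not contain $F$, and
\item the pyramids $\conv(H\cup\{w\})$ over those among them that lie in a facet containing $F$.
\end{itemize}
As $\dim F\ge2$, all vertices and edges of $Q$ survive. The only new edges join $w$ to the vertices of the facets containing $F$.

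\begin{lem}\label{lem:st}
Let $G(Q)$ be admissible. Insert $w$ into a topological sort of $G(Q)$ so that it has both an earlier and a later neighbor in $\operatorname{st}(Q,F)$. Then the induced digraph on $\operatorname{st}(Q,F)$ is an admissible extension of $G(Q)$, with the same source and sink.
\end{lem}

\begin{proof}
The old proper faces keep their orientations, and the new ones are admissible by Lemma \ref{lem:pyr}. In the whole digraph, the old vertices keep their edges, and $w$ is neither a source nor a sink. The first and last vertices are unchanged, so they are still the only source and sink. The $\dim Q$ disjoint paths between them in $G(Q)$ are still present.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $Q$ be obtained from $P_0$ by taking a pyramid $d-d_0$ times. It has $q=n_0+d-d_0$ vertices. Insert the apices anywhere into a topological sort of $G(P_0)$, obtaining an ordering $v_1,\dots,v_q$. By Lemma \ref{lem:pyr}, it induces an admissible extension $G(Q)$ of $G(P_0)$.

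\medskip\noindent\textbf{Part (ii).}
If $G(P_0)$ is of $X$-type, then so is $G(Q)$, by Lemma \ref{lem:pyrshell}. Conversely, let $G(P)$ be an $X$-type extension in dimension $d$ with $q$ vertices. Each of the $d-d_0$ new vertices must raise the dimension, so $P$ is an iterated pyramid over $P_0$. By Lemma \ref{lem:pyrshell}, a topological sort of $G(P)$ restricts to a topological sort of $G(P_0)$ that does not give a shelling. By (S3), $G(P_0)$ is of $X$-type.

\medskip\noindent\textbf{Part (i).}
Let $k$ be least such that $A=\{v_1,\dots,v_k\}$ contains all vertices of some $2$-face $F$ of $Q$. Then every $2$-face in $K_Q[A]$ contains $v_k$. Every face of dimension at least $3$ has a $2$-face that avoids $v_k$, and therefore has a vertex outside $A$. Since $d\ge4$, this applies to the facets containing $F$.

Form $P_1=\operatorname{st}(Q,F)$ and insert $w$ immediately after $v_k$. Then $v_k$ is an earlier neighbor of $w$, and we have just seen that there is a later one. By Lemma \ref{lem:st}, the induced digraph $G(P_1)$ is an admissible extension of $G(Q)$. Moreover,
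\[
K_{P_1}[A]=K_Q[A]\setminus\{F\}.
\]
Choose an edge $e$ of $F$ that does not contain $v_k$. A $2$-face of $K_Q[A]$ containing $e$ also contains $v_k$, so it has the same affine hull as $F$ and equals $F$. Thus $e$ lies in no $2$-face of $K_{P_1}[A]$. The cycle $\partial F$ uses $e$, so it is not a boundary, and
\[
\widetilde H_1(K_{P_1}[A])\ne0 .
\]

Now repeat the following step $n-q-1$ times: subdivide a facet containing the sink $t=v_q$, and insert the new vertex immediately before $t$. By Lemma \ref{lem:st}, each step gives an admissible extension. As $t\notin A$, the set $A$ remains an initial segment and the complex on $A$ does not change. The final polytope $P$ has $n$ vertices, and $G(P)$ is of $X$-type by Lemma \ref{lem:hom}.

The two additional requirements are met by choosing the positions of the apices.

Suppose that $d>d_0$, and put the apices first. Then $Q$ is a pyramid with apex $v_1$. The first two vertices $v_2,v_3$ of its base are adjacent, because $v_3$ is not the source of the base. So $k=3$ and $F$ is the triangle $v_1v_2v_3$, which does not lie in $P_0$. Hence $P_0$ is a face of $P_1$. It remains a face if each later step subdivides a facet other than $P_0$.

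Suppose instead that $P_0$ is simplicial, and put the apices last. If $d_0=1$, then $Q$ is a simplex. Otherwise $F\subseteq P_0$, and every face of $Q$ that is not a simplex contains $P_0$, and hence $F$. In both cases all faces of $Q$ not containing $F$ are simplices. Therefore $P_1$ is simplicial, and so is $P$. \qed

\section{LP orientations of simplicial polytopes}

We now prove Theorem \ref{thm:simp}. Since LP digraphs have the shelling property, (b) implies (c). Propositions \ref{prop:nonstacked} and \ref{prop:stacked} give the other two implications.

\subsection{Polytopes that are not stacked}

A \emph{missing $j$-face} of a simplicial polytope is a set of $j+1$ vertices that does not span a proper face, although all of its proper subsets do. We need two known results.
\begin{itemize}
\item Kalai \cite[Theorem 8.5]{K}: a simplicial $d$-polytope, $d\ge4$, is stacked if its skeleton has no induced cycle of length at least $4$ and it has no missing $j$-face with $2\le j\le d-2$.
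\item Lempel, Even and Cederbaum \cite{LEC}: for each edge $st$ of a $2$-connected graph there is an \emph{$st$-ordering}, that is, a vertex ordering from $s$ to $t$ in which all other vertices have both an earlier and a later neighbor.
\end{itemize}
In Develin's examples \cite{D}, the ordering begins with the vertices of a smaller crosspolytope, which induce a sphere. We show that an induced sphere can play the same role in general.

\begin{prop}\label{prop:nonstacked}
A simplicial $d$-polytope $P$, $d\ge4$, that is not stacked has an $X$-type graph.
\end{prop}

\begin{proof}
By Kalai's theorem there is a set $A\subseteq V(P)$ such that $K_P[A]$ is a sphere of some dimension $k$ with $1\le k\le d-3$. Put $B=V(P)\setminus A$. By Alexander duality, $K_P[B]$ has the homology of a sphere of dimension $d-2-k\ge1$. So each of $A$ and $B$ has at least three vertices and induces a connected subgraph of the skeleton $\Gamma$. Choose an edge $st$ with $s\in A$ and $t\in B$.

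Contract $B$ to a single vertex $b$. The resulting graph is $2$-connected. Indeed, deleting $b$ leaves the connected graph on $A$, and deleting $v\in A$ leaves a contraction of $\Gamma-v$, which is connected by Balinski's theorem. Take an $sb$-ordering and drop $b$, obtaining an ordering of $A$. In the same way, contract $A$ to a vertex $a$, take an $at$-ordering and drop $a$, obtaining an ordering of $B$.

List $A$ and then $B$ in these orders. Every vertex other than $s$ and $t$ has an earlier and a later neighbor in $\Gamma$. So the induced digraph is admissible by Lemma \ref{lem:adj}. Since $K_P[A]$ is a sphere, Lemma \ref{lem:hom} shows that it lacks the shelling property.
\end{proof}

\subsection{Stacked polytopes}

A stacked $d$-polytope $P$ comes with a family $T$ of $d$-simplices: the initial simplex, and one for each added vertex. We treat them as vertex sets and recall their standard properties for $d\ge3$. The facets of $P$ are the $d$-sets contained in exactly one member of $T$. Two vertices are adjacent exactly when some member contains both. Joining members that share $d$ vertices makes $T$ a tree, in which the members containing a given vertex form a subtree. If $|T|>1$, each leaf has exactly one vertex that lies in no other member; we call it a \emph{tip}. Deleting a leaf gives the family of a smaller stacked polytope.

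We prove more than (b): the values of the linear function can be prescribed.

\begin{prop}\label{prop:stacked}
Let $G(P)$ be an admissible digraph on a stacked $d$-polytope, $d\ge3$. Let $h:V(P)\to\R$ be injective and increasing along directed edges. Then $P$ has a realization in $\R^d$ in which each vertex $v$ has last coordinate $h(v)$.
\end{prop}

\begin{proof}
We use induction on $|T|$, the case of a simplex being clear. Let $|T|>1$, and let $s$ and $t$ be the source and sink.

\medskip\noindent\textbf{Case 1:} some tip $v$ is different from $s$ and $t$.

Delete its leaf, obtaining a stacked polytope $P'$ with digraph $G(P)-v$. The neighbors of $v$ form a facet $N$ of $P'$. Whenever $x\to v\to y$, acyclicity gives the edge $x\to y$, so directed paths through $v$ can be shortened to avoid $v$. It follows that $s$ and $t$ are the only source and sink of $G(P)-v$. If they are adjacent, this digraph is admissible by Lemma \ref{lem:adj}. If they are not, shortening the $d$ paths of $G(P)$ gives $d$ internally disjoint paths, which are distinct because each has an interior vertex. As the proper faces are simplices, $G(P)-v$ is again admissible.

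Realize $P'$ by induction. The value $h(v)$ lies strictly between the least and greatest values of $h$ on $N$. So some relative interior point of the facet $N$ has last coordinate $h(v)$. This facet is not horizontal, so a small horizontal move takes the point beyond $N$ and keeps it beneath all other facets. Place $v$ there.

\medskip\noindent\textbf{Case 2:} the only tips are $s$ and $t$.

We will place the $d$ disjoint paths on $d$ vertical lines and then perturb them. The tree $T$ is a path $\sigma_0,\dots,\sigma_m$ with $m\ge1$, $s\in\sigma_0$ and $t\in\sigma_m$. Put $S_i=\sigma_{i-1}\cap\sigma_i$ for $1\le i\le m$. Then
\[
\sigma_0=S_1\cup\{s\},\qquad \sigma_i=S_i\cup S_{i+1}\quad(0<i<m),\qquad \sigma_m=S_m\cup\{t\}.
\]
Fix $d$ internally disjoint directed paths from $s$ to $t$. Each $S_i$ has $d$ elements and separates $s$ from $t$. Hence $S_i$ consists of exactly one vertex $u_{i,c}$ from the $c$-th path, for each $c=1,\dots,d$. In particular, each vertex other than $s,t$ lies on exactly one path, whose index we call its \emph{color}. If $u_{i+1,c}\ne u_{i,c}$, then $S_i$ separates $s$ from $u_{i+1,c}$, so the $c$-th path visits $u_{i,c}$ first. Therefore
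\begin{equation}\label{eq:mono}
h(u_{1,c})\le h(u_{2,c})\le\dots\le h(u_{m,c}).
\end{equation}

We work in the $d$-dimensional affine space $\{(z,\eta)\in\R^d\times\R:\sum_c z_c=1\}$, whose last coordinate is $\eta$. Let $e_1,\dots,e_d$ be the unit vectors of $\R^d$, and let $\mathbf 1$ be their sum. Put $p(v)=(e_c,h(v))$ if $v$ has color $c$, and $p(v)=(\mathbf 1/d,h(v))$ if $v\in\{s,t\}$. Define
\[
\phi_i(z,\eta)=\eta-\sum_{c=1}^d h(u_{i,c})z_c,\qquad
g=\sum_{r=1}^m|\phi_r|,\qquad
\ell_i=\sum_{r\le i}\phi_r-\sum_{r>i}\phi_r .
\]
The points $p(S_i)$ span the hyperplane $\phi_i=0$, which contains no other point $p(v)$. So each set $p(\sigma_i)$ is affinely independent.

Let $v$ have color $c$, and let $0<i<m$. We have $\phi_r(p(v))=h(v)-h(u_{r,c})$. By (\ref{eq:mono}), $g$ and $\ell_i$ agree at $p(v)$ exactly when $h(u_{i,c})\le h(v)\le h(u_{i+1,c})$. Since $v$ is one of the vertices $u_{r,c}$ and $h$ is injective, we obtain
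\begin{equation}\label{eq:lift}
g(p(v))\ge\ell_i(p(v)),\quad\text{with equality if and only if }v\in\sigma_i .
\end{equation}

For small $\eps>0$, put $p_\eps(s)=p(s)$, $p_\eps(t)=p(t)$, and
\[
p_\eps(v)=p(v)+\eps\, g(p(v))\,(\mathbf 1-d\,e_c,\,0)\qquad\text{for $v$ of color $c$.}
\]
The last coordinates are unchanged. We claim that for each facet $\tau$ of $P$ there is an affine function $\psi$, possibly depending on $\eps$, with the following property as $\eps\to0$:
\begin{quote}
$(*)$ \ $\psi(p_\eps(v))=O(\eps)$ for $v\in\tau$, and $\psi(p_\eps(v))$ is bounded below by a positive constant for $v\notin\tau$.
\end{quote}
There are three kinds of facets.
\begin{enumerate}
\item $\tau=\sigma_0\setminus\{u_{1,j}\}$. Take $\psi=\phi_1-d\,\phi_1(p(s))\,z_j$. The function $\phi_1$ is negative at $p(s)$, zero on $p(S_1)$, and positive at all other points $p(v)$. So $\psi$ vanishes on $p(\tau)$ and is positive at all other points $p(v)$. This gives $(*)$.
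\item $\tau=\sigma_m\setminus\{u_{m,j}\}$. Symmetrically, take $\psi=-\phi_m+d\,\phi_m(p(t))\,z_j$.
\item $\tau=\sigma_i\setminus\{u\}$, where $0<i<m$ and $u=u_{i,j}=u_{i+1,j}$. Thus $\tau$ consists of the vertices of $\sigma_i$ whose color is not $j$. Take $\psi=z_j/\eps-\ell_i$. If $v$ has color $j$ or is one of $s,t$, then $\psi(p_\eps(v))\to\infty$. For all other $v$,
\[
\psi(p_\eps(v))=g(p(v))-\ell_i(p(v))+O(\eps),
\]
and $(*)$ follows from (\ref{eq:lift}).
\end{enumerate}

Since $p(\tau)$ is affinely independent, we can change the coefficients of $\psi$ by $O(\eps)$ so that it vanishes on $p_\eps(\tau)$. For small $\eps$ it stays positive at all other points $p_\eps(v)$. Thus every facet $\tau$ of $P$ gives a simplex facet of $P_\eps=\conv p_\eps(V(P))$. Each ridge of one of these facets lies in a second one, because the same is true in $P$. The facet adjacency graph of $P_\eps$ is connected, so $P_\eps$ has no further facets. It is the required realization.
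\end{proof}

\section{Orientations of neighborly polytopes}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Put $m=\lfloor d/2\rfloor\ge2$. Any $m$ vertices of $P$ span a face, so the skeleton is complete. The acyclic orientations correspond to the $n!$ vertex orderings, and all are admissible by Lemma \ref{lem:adj}. Hence $\rho(P)$ is the probability that a uniformly random ordering gives a shelling of $P^*$. Let $f_i$ be the number of $i$-faces of $P$.

In an ordering that gives a shelling, the first $m+1$ vertices span a face. Otherwise they would induce the boundary of an $m$-simplex, contrary to Lemma \ref{lem:hom}. By (S1), the last $m+1$ vertices also span a face. The upper bound theorem \cite[Section 8.4]{Z} gives $f_m=O(n^m)$. So for $n\ge2m+2$,
\[
\rho(P)\le\frac{\big((m+1)!\,f_m\big)^2\,(n-2m-2)!}{n!}=O(n^{-2}).
\]

Now let $d=2m$. Let $A$ contain each vertex independently with probability $1/2$. Put $Y=\sum(-1)^{|\sigma|}$, where the sum is over the faces $\sigma$ of $K_P[A]$, including the empty face, and $|\sigma|$ is the number of vertices. The $h$-vector of $P$ satisfies
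\[
\sum_{i=0}^d f_{i-1}x^i=\sum_{i=0}^d h_i\,x^i(1+x)^{d-i},\qquad
h_i=h_{d-i}=\binom{n-d+i-1}{i}\quad(0\le i\le m);
\]
see \cite[Sections 8.3 and 8.4]{Z}. Taking $x=-1/2$ gives
\[
|\mathbb E Y|=2^{-d}\Big|\sum_{i=0}^d(-1)^ih_i\Big|=\frac{n^m}{2^d\,m!}+O(n^{m-1}).
\]
Adding or removing one vertex changes $Y$ by at most the number of faces containing that vertex. This number is $O(n^{m-1})$, by the upper bound theorem for the $(2m-1)$-dimensional vertex figure. The bounded differences inequality \cite{McD} states that $\Pr(|Y-\mathbb EY|\ge\lambda)\le2\exp(-2\lambda^2/(nL^2))$ if each of the $n$ independent choices changes $Y$ by at most $L$. With $\lambda=|\mathbb EY|$ we get $\Pr(Y=0)\le e^{-\Omega(n)}$.

We may generate $A$ as the first $k$ vertices of a random ordering, where $k$ is an independent binomial variable with parameters $n$ and $1/2$. If the ordering gives a shelling and $0<k<n$, then $Y=0$ by Lemma \ref{lem:hom}, since $-Y$ is the reduced Euler characteristic. Hence
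\[
(1-2^{1-n})\,\rho(P)\le\Pr(Y=0)\le e^{-\Omega(n)} .
\]

Finally, let $d=2m+1$. Take a cyclic $2m$-polytope $R$ with $n-1$ vertices in the hyperplane $x_d=0$ of $\R^d$. Replace one vertex $v$ by the two points $v^\pm=v\pm e_d$, and let $P$ be the convex hull. This is the usual one-point suspension. A facet $\tau$ of $R$ gives the facet $(\tau\setminus\{v\})\cup\{v^+,v^-\}$ if $v\in\tau$, and the facets $\tau\cup\{v^+\}$ and $\tau\cup\{v^-\}$ otherwise. These are all the facets of $P$, so $P$ is simplicial and any $m$ of its vertices span a face.

Small perturbations of the vertices of a simplicial polytope preserve its combinatorial type. By perturbing last coordinates we realize each of the $(n-2)!$ orderings from $v^-$ to $v^+$ by a linear function. So $\rho(P)\ge(n-2)!/n!$.
\end{proof}

\section{Concluding remarks}

Theorem \ref{thm:main} removes the restrictions of Theorem \ref{thm:old}, and its range of dimensions and vertex numbers is exact for extensions in the sense of Definition \ref{def:ext}. Which polytopes have an $X$-type graph is now known in two classes: no simple polytope has one \cite{AM}, and a simplicial polytope of dimension at least $4$ has one unless it is stacked. We do not know a characterization for general polytopes, even in dimension $4$. We also leave open which simplicial polytopes share with stacked polytopes and crosspolytopes the feature that every admissible digraph with the shelling property is an LP digraph.

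\end{document}
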